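# GENERIC CONVERGENCE OF EUCLIDEAN STEEPEST DESCENT FOR QUADRATIC BILEVEL PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han, Liu and Wang showed by an example that steepest descent with exact line search can converge to a point which is not locally optimal for a quadratic bilevel programming problem. We prove that such examples are exceptional. Assume that the constraint set is bounded, the lower level problem is convex, directions are measured in a Euclidean norm, and each step is a segment of the induced region. Then the method cannot jam, and from every feasible initial point it terminates or converges R-linearly. If the linear term of the upper level objective avoids finitely many hyperplanes, the limit is B-stationary, and hence locally optimal when this objective is convex. The proof rests on a bound for gradient steps along an arrangement of affine subspaces which is uniform over all quadratic objectives.

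**Key words.** Bilevel programming, quadratic programming, steepest descent, jamming, generic convergence

## 1. Introduction

The feasible set of a quadratic bilevel programming problem with a convex lower level is a finite union of polyhedra, called the induced region. Savard and Gauvin [1] showed how to compute a steepest descent direction for bilevel problems. Vicente, Savard and Júdice [2] combined it with an exact line search in the induced region. Han, Liu and Wang [3, Example 3.1] then gave a problem in three variables on which the Euclidean version of this method converges to a point that is not a local minimizer. They therefore replaced the line search by the solution of a quadratic program over a whole face. In their example, however, the minimizer of the objective on the plane of one polyhedron lies exactly on the boundary of that polyhedron. This suggests a question. *Does every failure of steepest descent require such a coincidence, or can a failure survive perturbation of the objective?*

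Two kinds of failure have to be considered. In the first, the slope tends to zero along the iterates but is positive at their limit. This happens in [3], and Levin, Kileel and Boumal [4] later studied it on general sets under the name of an apocalypse. Genericity arguments of a familiar type [5, 6] exclude it. In the second kind, called jamming, the slope stays away from zero while the steps are cut shorter and shorter by the boundaries of the polyhedra. Wolfe [7] showed that this can happen for a nonquadratic objective even on one convex polyhedron. Genericity of stationary points says nothing about jamming, because the limit need not satisfy any stationarity condition.

The convergence theorems known to us for nonconvex feasible sets concern other methods. Schneider and Uschmajew [8] move along the tangent cone and then project onto the feasible set. Olikier and Waldspurger [9] proved that projected gradient descent accumulates only at B-stationary points. In our setting such a projection is itself a bilevel problem. For quadratic programs with complementarity constraints, Hu et al. [10] recently obtained B-stationarity of accumulation points, almost surely and with no genericity assumption. They use trust regions and a random, thresholded choice of branches.

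In this paper we answer the question for the line search method itself, with no projection onto the feasible set, trust region or tolerance. We assume a bounded constraint set and a Euclidean norm for the directions. We show that jamming is impossible and that every infinite run converges R-linearly. The limit can fail to be B-stationary only through the coincidence seen in [3], which confines the linear term of the objective to finitely many hyperplanes. For a strictly convex objective whose linear term is at a small distance $\rho$ from the exceptional set, the final cell is identified in $O(\log(1/\rho))$ iterations, and this order is attained. Neither uniqueness of the lower level solution nor nondegeneracy of the constraints is needed.

The main step is Theorem 4.1, which holds for any rule of choosing the faces. It resembles Sinai's bound on the number of reflections of a billiard trajectory in a polyhedral angle [11] and the non-Zeno theorem for continuous conewise linear systems [12]. Our velocities, however, are neither continuous nor of constant length. The monotone quantity in the proof is a function value divided by a distance. Such quotients were used for analytic gradient flows in [13].

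Section 2 fixes the notation. Section 3 states the algorithm and perturbs the example of [3]. Section 4 excludes jamming, Section 5 contains the convergence theorems, and Section 6 discusses their scope.

## 2. Preliminaries

Write $z=(x,y)\in R^n\times R^m=R^p$. We study the problem (QBP):

$$\begin{aligned}\min_{x,y}\quad & F(z)=\tfrac12 z^TCz+c^Tz\\ \text{s.t.}\quad & A_1x+B_1y\le b_1,\\ & y\in\arg\min_{\eta}\{\tfrac12\eta^TQ\eta+\eta^TSx+a^T\eta \mid A_2x+B_2\eta\le b_2\}.\end{aligned}$$

Throughout, $C$ is symmetric, $Q$ is symmetric and positive semidefinite, and the set defined by the linear constraints of the two levels is bounded. The feasible set $\Psi$ is the induced region, and we assume it is nonempty. Fixing a complementarity pattern in the lower level KKT conditions and projecting out the multipliers gives a polytope. Hence $\Psi$ is a finite union of polytopes $\Psi_i$, called *pieces*; compare [3, Theorem 2.1].

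Choose a finite set $\mathcal H$ of hyperplanes such that every piece is an intersection of closed half-spaces bounded by members of $\mathcal H$. Two points belong to the same *cell* if, for each member of $\mathcal H$, both lie on it or both lie strictly on the same side of it. Every piece is a union of cells.

An affine subspace $L$ will be called a *flat*, and $V(L)$ denotes its direction space. Let $L(z)$ be the intersection of the members of $\mathcal H$ through $z$, or $R^p$ if there are none, and put
$$\mathcal L=\{L(z)\mid z\in\Psi\}.$$
The cell of $z$ is convex and relatively open in $L(z)$. For $z\in\Psi_i$, let $T_i(z)$ be the cone of feasible directions of $\Psi_i$ at $z$. Let $T(z)$ be the union of these cones over the pieces containing $z$. All these cones depend only on the cell of $z$ and contain $V(L(z))$.

Directions are measured by
$$\langle v,v'\rangle=v^TMv',\qquad |v|=\langle v,v\rangle^{1/2},$$
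where $M$ is symmetric, positive semidefinite, and positive definite on the direction space of each piece. One may always take $M=I$. If the lower level solution is unique, one may also take $|v|$ to be the length of the $x$-component of $v$. The standard vector and matrix norms are written $\|\cdot\|$. Fix $\beta\ge1$ such that $\|v\|^2\le\beta|v|^2$ on all these direction spaces.

Let $L$ be a flat parallel to a subspace of one of them. Define $\nabla_LF(z)\in V(L)$, for $z\in R^p$, and the self-adjoint operator $C_L$ on $V(L)$ by
$$\langle\nabla_LF(z),v\rangle=\nabla F(z)^Tv,\qquad \langle C_Lv,v'\rangle=v^TCv'\qquad(v,v'\in V(L)).$$
The eigenvalues of $C_L$ have modulus at most $\beta\|C\|$, and
$$|\nabla_LF(z)-\nabla_LF(z')|\le\sqrt\beta\,\|C\|\,\|z-z'\|.\tag{1}$$
The *slope* at $z\in\Psi$ is
$$\sigma(z)=\max\{-\nabla F(z)^Tv\mid v\in T(z),\ |v|\le1\}.$$
On each cell, $\sigma$ is Lipschitz continuous with constant $\sqrt\beta\|C\|$.

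**Definition 2.1.** A point $z^*\in\Psi$ is *B-stationary* if $\sigma(z^*)=0$. It is *M-stationary* if it lies in the closure of a cell $G\subset\Psi$ such that $\nabla F(z^*)^Tv\ge0$ for all $v\in T(z)$, $z\in G$.

The second condition says that $-\nabla F(z^*)$ belongs to the limiting normal cone of $\Psi$. If $C$ is positive semidefinite, a B-stationary point minimizes $F$ on every piece containing it, so it is a locally optimal solution of (QBP).

## 3. The Algorithm and an Example

**Algorithm 3.1.**

Step 0. Choose $z_0\in\Psi$ and put $k=0$.

Step 1. Let $d_k$ be any minimizer of $\nabla F(z_k)^Td+\frac12|d|^2$ over $d\in T(z_k)$. If $d_k=0$, stop.

Step 2. Choose $\bar t_k>0$ such that the segment from $z_k$ to $z_k+\bar t_kd_k$ lies in $\Psi$ and ends on a member of $\mathcal H$ not containing $z_k$.

Step 3. Let $t_k$ minimize $F(z_k+td_k)$ on $[0,\bar t_k]$. Put $z_{k+1}=z_k+t_kd_k$, increase $k$ by one and return to Step 1.

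Minimizing along each ray of $T(z_k)$ shows that $|d_k|=\sigma(z_k)$ and $\nabla F(z_k)^Td_k=-|d_k|^2$. Thus $d_k$ is a steepest descent direction, and the algorithm stops exactly at B-stationary points.

In Step 2 one may follow the ray until it first leaves $\Psi$, or until it leaves a piece $\Psi_i$ with $d_k\in T_i(z_k)$. Indeed, if every member of $\mathcal H$ through the end point contained $z_k$, the ray would continue in the cell of the end point. So $\mathcal H$ need not be known in order to run the algorithm.

**Lemma 3.1.** At every iteration with $d_k\ne0$ there is $L_k\in\mathcal L$ such that $z_k\in L_k$ and $d_k=-\nabla_{L_k}F(z_k)$. Moreover,
$$F(z_k)-F(z_{k+1})\ge\tfrac12t_k|d_k|^2,\tag{2}$$
and either $t_k=\bar t_k$ or $\beta\|C\|t_k\ge1$.

*Proof.* Let $d_k\in T_i(z_k)$. For all small $\varepsilon>0$ the points $z_k+\varepsilon d_k$ lie in one cell $G\subset\Psi_i$. Fix such an $\varepsilon$ and put $L_k=L(z_k+\varepsilon d_k)$. This flat contains $z_k$. If $d\in V(L_k)$ is close to $d_k$, then $z_k+\varepsilon d\in G$, so $d\in T_i(z_k)$. Hence $d_k$ minimizes the convex function of Step 1 on $V(L_k)$, which proves the first assertion. The others follow from
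$$F(z_k+td_k)=F(z_k)-t|d_k|^2+\tfrac12t^2d_k^TCd_k,$$
because $t_k\,d_k^TCd_k\le|d_k|^2$, with equality if $t_k<\bar t_k$. ∎

**Example 3.1.** For $0\le\delta<1$ consider
$$\begin{aligned}\min\quad&(x_1-\delta)^2+4x_2^2+(y-1)^2\\ \text{s.t.}\quad&-2\le x_1\le2,\quad -1\le x_2\le1,\quad y\in\arg\min\{\eta^2\mid x_1\le\eta\le2\}.\end{aligned}$$
The case $\delta=0$ is the example of [3]. Here $y=\max\{x_1,0\}$, and the only local minimizer is $(\frac{1+\delta}2,0,\frac{1+\delta}2)$. Let $M=I$, and let $\mathcal H$ consist of the planes $x_1=0$, $x_1=\pm2$, $x_2=\pm1$, $y=0$ and $y=x_1$. From $z_0=(\delta-2,-\frac12,0)$ the algorithm takes steps $t_k=\frac15$ and produces
$$z_k=\Big(\delta-2\big(\tfrac35\big)^k,\ -\tfrac12\big(-\tfrac35\big)^k,\ 0\Big)$$
as long as the first coordinate is negative. For $\delta=0$ the iterates converge to the origin, which is M-stationary but not B-stationary. For $\delta>0$ they remain in the initial cell for all $k<\log(2/\delta)/\log(5/3)$.

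## 4. A Bound on Jamming

Until Corollary 4.1, $\mathcal L$ may be any finite family of flats such that $\|v\|^2\le\beta|v|^2$ on their direction spaces, and $Z\subset R^p$ is any bounded set.

**Definition 4.1.** A *chain of length $\nu$ in $\mathcal L$* consists of a quadratic function $F(z)=\frac12z^TCz+c^Tz$, points $z_0,\dots,z_\nu\in Z$, numbers $t_k>0$ and flats $L_k,L_k'\in\mathcal L$ such that, for $0\le k<\nu$,
$$z_k\in L_k,\qquad z_{k+1}=z_k-t_k\nabla_{L_k}F(z_k),\qquad z_k\notin L_k',\qquad z_{k+1}\in L_k'.$$
The chain is *short* if $\|C\|\sum_kt_k\le1/\nu$.

Consecutive steps of a short chain again form a short chain. We shall bound the length of short chains with the help of three lemmas. The first is a discrete form of Rolle's theorem. Signs take the values $-,0,+$.

**Lemma 4.1.** Let $L$ be a flat contained in a member of $\mathcal L$. Let $\zeta_0,\dots,\zeta_\nu\in L$ satisfy $\zeta_{k+1}=\zeta_k-t_k\nabla_LF(\zeta_k)$, where $t_k>0$ and $\beta\|C\|t_k<1$. For any affine function $h$, the indices can be split into at most $3^{p+1}$ intervals on each of which $h(\zeta_k)$ has constant sign.

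*Proof.* Define a linear operator $D$ on the affine functions on $L$ by
$$Dh(\zeta)=h(\zeta)-h(\zeta-\nabla_LF(\zeta)).$$
It annihilates constants and acts on linear parts by composition with $C_L$. So its eigenvalues are real and have modulus at most $\beta\|C\|$. If $\lambda$ is an eigenvalue and $\tilde h=(D-\lambda)h$, then
$$h(\zeta_{k+1})=(1-\lambda t_k)h(\zeta_k)-t_k\tilde h(\zeta_k),\qquad 1-\lambda t_k>0.$$
On an interval where $\tilde h(\zeta_k)$ has constant sign, $h(\zeta_k)/\prod_{j<k}(1-\lambda t_j)$ is therefore monotone. That interval splits into at most three on which $h(\zeta_k)$ has constant sign. By the Cayley–Hamilton theorem, a product of at most $p+1$ factors $D-\lambda$ annihilates $h$. The result follows by removing these factors one at a time. ∎

Given real numbers $a_k$ and an index $r$, call $k$ an *$r$-record* if $a_k\ge a_j$ for all $j$ between $r$ and $k$, inclusive. The index $k$ may lie on either side of $r$.

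**Lemma 4.2.** A finite sequence with at least $2^i$ terms has at least $i+1$ $r$-records for some $r$.

*Proof.* The case $i=0$ is clear. For $i\ge1$, at least $2^{i-1}$ terms lie on one side of a largest term. By induction, that side contains an index $r$ and $i$ $r$-records. The largest term gives one more. ∎

Let $W=-W$ be a finite set of vectors containing $0$, such that $W\cap V(L)$ spans $V(L)$ for every $L\in\mathcal L$. For a positive integer $q$, call a family of linear forms $\ell_k$ *$q$-steady* if the sign of $\ell_k(qv-iv')$ is independent of $k$ for all $v,v'\in W$ and all integers $-q\le i\le q$. For a linear form $\ell$ put
$$|\ell|_L=\max\{\ell(v)\mid v\in V(L),\ |v|\le1\}.$$

**Lemma 4.3.** Let $(u_k)_{k\in\mathbb Z}$ be a bounded sequence in $R^p$ and let $\gamma>0$. Suppose that for infinitely many $q$ we are given, for $-q\le k\le q$, a $q$-steady family $\ell_k^q$, flats $L_k^q\in\mathcal L$ and vectors $s_k^q\in V(L_k^q)$. Assume that $s_k^q\to u_k-u_{k+1}$ as $q\to\infty$ for each $k$, and that
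$$\ell_k^q(s_k^q)\ \ge\ \gamma\,|\ell_k^q|_{L_k^q}\,|s_k^q|^2\ >\ 0\qquad\text{whenever }s_k^q\ne0.\tag{3}$$
Then the following hold.

(a) For each $K$, the sum $\sum_{i=k}^{k+K-1}\|u_i-u_{i+1}\|$ has lower limit zero both as $k\to+\infty$ and as $k\to-\infty$.

(b) If $(u_k)$ is not constant, there is a linear form $f$ such that $f(u_k)$ is nonincreasing and not constant, and $f$ vanishes at every $v\in W$ at which all the $\ell_k^q$ vanish.

*Proof.* By a diagonal argument, we may assume that for each $k$ the flat $L_k^q$ equals a fixed $L_k$ for large $q$.

We construct symmetric sets $W=W_1\supset W_2\supset\cdots$ containing $0$. Given $W_j$, let $\alpha_k^q=\max_{v\in W_j}\ell_k^q(v)\ge0$. By steadiness, the maximizing vectors and the sign of $\alpha_k^q$ do not depend on $k$. If $\alpha_0^q=0$ for infinitely many $q$, retain only these $q$, put $J=j$ and stop.

Otherwise, for large $q$ and each $v\in W_j$, the ratios $\ell_k^q(v)/\alpha_k^q$ lie in $[-1,1]$. By steadiness they vary with $k$ by at most $1/q$. Along a subsequence, $\ell_k^q/\alpha_k^q$ therefore converges on the span of $W_j$ to a nonzero linear form $f_j$ independent of $k$. Extend $f_j$ linearly to $R^p$ and put
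$$W_{j+1}=\{v\in W_j\mid f_j(v)=0\}.$$
This is a proper subset of $W_j$, so the construction stops.

Put $\Delta_k=\|u_k-u_{k+1}\|$. If $\Delta_k>0$, define the *level* of $k$ as the largest $j$ with $W\cap V(L_k)\subset W_j$. By (3), $\ell_k^q$ does not vanish on $V(L_k)$ for large $q$, so $j<J$. The forms $f_1,\dots,f_{j-1}$ vanish on $V(L_k)$, and $f_j$ does not. Dividing (3) by the number $\alpha_k^q$ belonging to $W_j$ and passing to the limit, we obtain
$$f_i(u_k-u_{k+1})=0\quad(i<j),\qquad f_j(u_k-u_{k+1})\ge\gamma'\Delta_k^2.\tag{4}$$
Here $\gamma'>0$ is independent of $k$, since there are finitely many pairs $(j,L_k)$.

Let $I_j$ be the set of indices of level $j$ in $[0,R)$. Summing $f_j(u_k-u_{k+1})$ over $0\le k<R$ and using (4) gives
$$\gamma'\sum_{k\in I_j}\Delta_k^2\le O(1)+\|f_j\|\sum_{i<j}\sum_{k\in I_i}\Delta_k.$$
Induction on $j$ and the Cauchy–Schwarz inequality yield $\sum_{k\in I_j}\Delta_k=o(R)$ for every $j$. Thus the averages of $\Delta_k$ over $[0,R)$ tend to zero. The same argument applies to $[-R,0)$, and (a) follows.

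For (b), take $f=f_j$, where $j$ is the smallest level that occurs, and apply (4). A vector of $W$ at which all the $\ell_k^q$ vanish belongs to every $W_i$, so $f$ vanishes there. ∎

**Theorem 4.1.** There is an integer $N_0$, depending only on $\mathcal L$, $M$ and $Z$, such that every chain of length $N_0$ satisfies
$$\|C\|\sum_kt_k>1/N_0.$$

*Proof.* Suppose that there are arbitrarily long short chains. Their functions $F$ may differ. Let $\mathcal B\subset\mathcal L$ be a minimal subfamily in which such chains exist. Choose $K$ so that no proper subfamily of $\mathcal B$ has a short chain of length $K$. Any $K$ consecutive steps of a short chain in $\mathcal B$ then use every member of $\mathcal B$. Consequently,

$(*)$ every member of $\mathcal B$ contains one of any $K+1$ consecutive points of the sequence.

We shall use the following observation twice. If a bounded sequence $(u_k)_{k\in\mathbb Z}$ satisfies $(*)$ and conclusion (a) of Lemma 4.3, then it has cluster points in
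$$L_*=\bigcap_{L\in\mathcal B}L$$
both as $k\to+\infty$ and as $k\to-\infty$.

*Part 1: $L_*$ is nonempty.* For each $q$, take a short chain in $\mathcal B$ of length $2q+1$ and number its steps from $-q$ to $q$. Along a subsequence, its points $z_k$ converge for every $k$ to points $u_k$ in the closure of $Z$. These limits satisfy $(*)$.

In the $q$-th chain put $\ell_k^q(v)=c^Tv$. This family is $q$-steady because it does not depend on $k$. Let $b_k\in V(L_k)$ represent this form on $V(L_k)$ with respect to $\langle\cdot,\cdot\rangle$, and put $s_k^q=t_kb_k$. Since $Z$ is bounded,
$$s_k^q-(z_k-z_{k+1})=O(t_k\|C\|)=O(1/q).$$
Hence the $s_k^q$ are uniformly bounded and converge to $u_k-u_{k+1}$. Also $\ell_k^q(s_k^q)=|\ell_k^q|_{L_k}|s_k^q|$, which gives (3) for some $\gamma>0$. Lemma 4.3 and the observation show that $L_*\ne\emptyset$.

Move the origin to a point of $L_*$. This does not change the matrices $C$, and all members of $\mathcal B$ become linear subspaces. Enlarge $W$ so that it contains a basis of $L_*$.

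*Part 2: a reference sequence in $L_*$.* Let $P:R^p\to L_*$ be the orthogonal projection for $\langle\cdot,\cdot\rangle$. Then $P\nabla_LF=\nabla_{L_*}F$ for $L\in\mathcal B$.

Take a short chain in $\mathcal B$ of length $\nu\ge2\beta$. For $0\le k<\nu$ put $w_k=z_k-Pz_k\in L_k$. Since $z_k\notin L_k'$, we have $|w_k|>0$. By Lemma 4.2, there is $r$ such that the sequence $(|w_k|)$ has at least $\log_2\nu$ $r$-records. Define $\zeta_k\in L_*$ by
$$\zeta_r=Pz_r,\qquad \zeta_{k+1}=\zeta_k-t_k\nabla_{L_*}F(\zeta_k).$$
The recursion can be solved backwards as well, because $\beta\|C\|t_k<1$.

Put $e_k=z_k-\zeta_k$. Then $e_k,e_{k+1}\in L_k$, $e_k=w_k+Pe_k$ and $|e_k|\ge|w_k|>0$. Moreover $Pe_r=0$, and (1) gives
$$|Pe_{k+1}-Pe_k|\le\beta\|C\|t_k|e_k|.$$
Let $k$ be an $r$-record, and let $\omega$ be the maximum of $|Pe_j|$ for $j$ between $r$ and $k$. Summation gives $\omega\le(\beta/\nu)(\omega+|w_k|)$. Therefore
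$$|Pe_k|\le\frac{2\beta}{\nu}|e_k|\qquad\text{at every $r$-record }k.\tag{5}$$

Next define
$$\ell_k(v)=\nabla F(\zeta_k)^T(v-Pv),\qquad b_k=\nabla_{L_k}F(\zeta_k)-\nabla_{L_*}F(\zeta_k),$$
$$\tilde e_k=e_k-t_k\big(\nabla_{L_k}F(z_k)-\nabla_{L_k}F(\zeta_k)\big).$$
The form $\ell_k$ vanishes on $L_*$ and is represented on $L_k$ by $b_k$. We have
$$e_{k+1}=\tilde e_k-t_kb_k,\qquad|\tilde e_k-e_k|\le\frac\beta\nu|e_k|.\tag{6}$$
For $k<\nu-1$ put $s_k=\tilde e_k/|\tilde e_k|-e_{k+1}/|e_{k+1}|\in L_k$. Expanding the inner product gives
$$t_k\ell_k(s_k)=\langle\tilde e_k-e_{k+1},s_k\rangle=\tfrac12\big(|\tilde e_k|+|e_{k+1}|\big)|s_k|^2\ge\tfrac12t_k|b_k|\,|s_k|^2.$$
Since $s_k\ne0$ implies $b_k\ne0$, this is (3) with $\gamma=\frac12$.

*Part 3: passage to the limit at a record.* Fix $q$. For each $v$, the number $\ell_k(v)$ is an affine function of $\zeta_k$. By Lemma 4.1, the indices $0,\dots,\nu-1$ split into intervals on each of which $(\ell_k)$ is $q$-steady, and the number of intervals is bounded independently of the chain. The number of $r$-records tends to infinity with $\nu$. So we can choose a chain with $\nu\ge q$ in which some $r$-record is at distance more than $q+1$ from both ends of its interval. Renumber this chain so that the record has index $0$.

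Now let $q\to\infty$. Along a subsequence, $e_k/|e_k|$ converges for every $k\in\mathbb Z$ to a vector $u_k$ with $|u_k|=1$ and $\|u_k\|\le\sqrt\beta$. The sequence $(u_k)$ satisfies $(*)$, because subtracting a vector of $L_*$ and rescaling preserve every member of $\mathcal B$. By (5), $Pu_0=0$. By (6), $s_k\to u_k-u_{k+1}$. Thus Lemma 4.3 applies, and $(u_k)$ has cluster points in $L_*$ in both directions.

Suppose that $(u_k)$ is not constant. The form $f$ in Lemma 4.3(b) vanishes on $L_*$, so the monotone sequence $f(u_k)$ tends to zero in both directions. It is then constant, a contradiction. Hence $(u_k)$ is constant, and $u_0\in L_*$. This gives $u_0=Pu_0=0$, contrary to $|u_0|=1$. ∎

We return to (QBP), with $\mathcal L$ as in Section 2 and $Z=\Psi$.

**Corollary 4.1.** There is an integer $N$, independent of $C$, $c$ and $z_0$, such that among any $N$ consecutive steps of Algorithm 3.1 at least one satisfies
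$$\|C\|t_k\ge1/N.\tag{7}$$

*Proof.* Take $N\ge\max\{\beta,N_0^2\}$ and consider $N_0$ consecutive steps. If one of them has $t_k<\bar t_k$, apply Lemma 3.1. Otherwise they form a chain with $L_k'=L(z_{k+1})$, and Theorem 4.1 applies. ∎

An iteration satisfying (7) will be called *long*. In particular, an infinite run is possible only if $C\ne0$.

## 5. Generic Convergence

Let $\mu$ be the smallest modulus of a nonzero eigenvalue of the operators $C_L$, $L\in\mathcal L$. Put $\mu=1$ if there is no such eigenvalue. We first record the standard gradient inequality for quadratic functions, which will be used in the manner of Polyak [14].

**Lemma 5.1.** For each $L\in\mathcal L$, either $|\nabla_LF|$ is bounded away from zero on $L$, or there is $z_L\in L$ with $\nabla_LF(z_L)=0$ and
$$|\nabla_LF(z)|^2\ge2\mu\,|F(z)-F(z_L)|\qquad(z\in L).$$

*Proof.* The image of $L$ under the affine map $\nabla_LF$ is closed, which gives the alternative. In the second case put $v=z-z_L$. Then $\nabla_LF(z)=C_Lv$ and $F(z)-F(z_L)=\frac12\langle C_Lv,v\rangle$. Diagonalizing $C_L$ proves the inequality. ∎

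**Theorem 5.1.** Every infinite run of Algorithm 3.1 converges to an M-stationary point $z^*$, and
$$\|z_k-z^*\|=O(\theta^k),\qquad\theta=\exp\Big(-\frac{\mu}{2N^2\|C\|}\Big).$$
If $z^*$ is not B-stationary, then it lies on the relative boundary of a cell $G\subset\Psi$ and is a critical point of $F$ on the affine hull of $G$.

*Proof.* The values $F(z_k)$ decrease strictly to a limit $F^*$. Put $g_k=F(z_k)-F^*$. For all large $k$,
$$|d_k|^2\ge2\mu g_k.\tag{8}$$
Indeed, this is Lemma 5.1 if $F$ has the critical value $F^*$ on $L_k$. On the other flats, the same lemma keeps $|d_k|$ away from zero for large $k$, while $g_k\to0$.

By (2), (7) and (8), every sufficiently late long iteration multiplies $g_k$ by at most $\exp(-\mu/(N\|C\|))$. Corollary 4.1 gives $g_k=O(\theta^{2k})$. By (2) and (8), for large $k$,
$$|z_{k+1}-z_k|=t_k|d_k|\le\frac{2g_k}{|d_k|}\le\sqrt{2g_k/\mu}.$$
This proves convergence at the stated rate.

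Along the long iterations,
$$|d_k|^2\le2N\|C\|g_k\to0.\tag{9}$$
Infinitely many of them start in one cell $G$, on which $T(z)$ is a fixed cone $T$. Since $\sigma(z_k)=|d_k|$, we obtain $\nabla F(z^*)^Tv\ge0$ for all $v\in T$. So $z^*$ is M-stationary. It is critical on the affine hull of $G$, because $T$ contains the direction space of $G$. Finally, if $z^*\in G$, then $T(z^*)=T$ and $z^*$ is B-stationary. ∎

Thus every failure involves the coincidence in the example of [3]. Define the *exceptional set*
$$E=\bigcup\big(-C(L\cap H)+V(L)^\perp\big).$$
The union is over all $L\in\mathcal L$ and $H\in\mathcal H$ with $\emptyset\ne L\cap H\ne L$, and $\perp$ refers to the standard inner product. Each term is a flat of dimension at most $(\dim L-1)+(p-\dim L)=p-1$. Hence $E$ is contained in finitely many hyperplanes, which do not depend on $c$ or $z_0$. By construction,
$$c\notin E,\quad z\in L\in\mathcal L,\quad\nabla_LF(z)=0\quad\Longrightarrow\quad L(z)=L.\tag{10}$$
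The following theorem answers the question of the Introduction.

**Theorem 5.2.** Let $c\notin E$. For every initial point and all choices in Steps 1 and 2, Algorithm 3.1 stops at, or converges R-linearly to, a B-stationary point $z^*$. In the second case all but finitely many iterates lie in the cell of $z^*$. If $C$ is positive semidefinite, then $z^*$ is a locally optimal solution of (QBP).

*Proof.* Consider an infinite run with limit $z^*$, and let $G$ be the cell of $z^*$. Since $\mathcal L$ is finite, $z^*\in L_k$ for all large $k$. By (10), $\nabla_LF(z^*)\ne0$ for every $L\in\mathcal L$ through $z^*$ other than $L(z^*)$. Also, the points of $L(z^*)$ near $z^*$ belong to $G$. So there is $\varepsilon>0$ such that, for all large $k$,
$$|d_k|<\varepsilon\quad\Longrightarrow\quad L_k=L(z^*)\ \text{ and }\ z_k,z_{k+1}\in G.\tag{11}$$
By (9), all sufficiently late long iterations start in $G$. Continuity of $\sigma$ on $G$ now gives $\sigma(z^*)=0$. It also shows that, for large $k$, $z_k\in G$ implies $|d_k|<\varepsilon$, and hence $z_{k+1}\in G$. The last assertion was noted after Definition 2.1. ∎

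If the lower level solution is unique, it suffices to vary the coefficients of $x$. In that case $V(L)^\perp+(R^n\times\{0\})=R^p$ for each $L\in\mathcal L$, so no flat in the definition of $E$ contains a translate of $R^n\times\{0\}$.

We next estimate the delay caused by a nearby exceptional problem.

**Theorem 5.3.** Fix the constraints of (QBP), its lower level problem, $\mathcal H$, $M$ and a positive definite $C$. Let $c$ range over a bounded set. There is a constant $\Gamma$ such that, whenever $\rho=\operatorname{dist}(c,E)>0$, every run of Algorithm 3.1 has stopped, or has permanently entered the cell of its limit or last point, after at most
$$\Gamma\log(2+1/\rho)$$
iterations. The logarithmic order cannot be improved in general.

*Proof.* Now $F$ has a unique minimizer $z_L$ on each $L\in\mathcal L$. If $z\in L$ lies on a member of $\mathcal H$ not containing $L$, then $c+C(z_L-z)\in E$. Therefore $\|z-z_L\|\ge\rho/\|C\|$.

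Let $U_k=\{z\in L_k\mid F(z)\le F(z_k)\}$. For $z\in U_k$, Lemma 5.1 gives
$$\tfrac\mu2|z-z_{L_k}|^2\le F(z)-F(z_{L_k})\le\frac{|d_k|^2}{2\mu},$$
so $\|z-z_{L_k}\|\le\sqrt\beta|d_k|/\mu$. Put
$$\varepsilon=\frac{\mu\rho}{\sqrt\beta\|C\|},\qquad\kappa=1+\frac{2\beta\|C\|}{\mu}.$$
If $|d_k|<\varepsilon$, the convex set $U_k$ meets only those members of $\mathcal H$ which contain $L_k$. It then lies in one cell, and $L(z)=L_k$ on $U_k$.

Suppose that $|d_k|<\varepsilon/\kappa$. The Lipschitz bound for $\sigma$ gives $\sigma\le\kappa|d_k|<\varepsilon$ on $U_k$. Any later step starting at a point $z_j\in U_k$ therefore has $L_j=L(z_j)=L_k$, and so it ends in $U_k$. The rest of the run and its limit thus lie in the compact set $U_k$.

It remains to count the long iterations with $L_k=L$ and $|d_k|\ge\varepsilon/\kappa$, for a fixed $L$. At each of them,
$$\frac{(\varepsilon/\kappa)^2}{2\beta\|C\|}\le F(z_k)-F(z_L)\le\frac{|d_k|^2}{2\mu},$$
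and the right-hand side is bounded uniformly in $c$ and $z_k$. Each such iteration multiplies $F(z_k)-F(z_L)$ by at most $\exp(-\mu/(N\|C\|))$, and no iteration increases $F$. So there are $O(\log(2+1/\rho))$ of them. Summing over $\mathcal L$ and applying Corollary 4.1 proves the bound.

For sharpness, take Example 3.1, where $c=(-2\delta,0,-2)$. On the planes $y=0$ and $y=x_1$, and on their intersections with $x_2=\pm1$, the minimizers have $x_1=\delta$ and $x_1=(1+\delta)/2$, respectively. On every flat where $x_2$ is free, the minimizer has $x_2=0$. It follows that $c\in E$ for $\delta=0$ and $c\notin E$ for $0<\delta<1$. Since $E$ is a finite union of flats, $\rho$ is proportional to $\delta$ for small $\delta>0$. The run in the example needs at least $\log(2/\delta)/\log(5/3)$ iterations to reach the cell of the only local minimizer. ∎

Step 1 can be expensive, since checking local optimality in bilevel programming is NP-hard [2]. Theorem 4.1 places no restriction on the choice of the flats, so one piece per iteration is enough. Step 1 then becomes a convex quadratic program over a single polyhedral cone. The idea of drawing the piece at random is taken from [10].

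**Corollary 5.1.** Modify Step 1 as follows. Draw a piece $\Psi_i$ containing $z_k$, uniformly given the past, and minimize only over $T_i(z_k)$. If $d_k=0$, put $z_{k+1}=z_k$ and draw again. If $c\notin E$, then with probability one the iterates converge to a B-stationary point.

*Proof.* The proofs of Lemma 3.1, Corollary 4.1, the convergence assertion of Theorem 5.1, (9) and (11) apply unchanged to the iterations with $d_k\ne0$. Hence $z_k\to z^*$, and the cell $G$ of $z^*$ is visited infinitely often. Both facts are trivial if there are only finitely many such iterations.

By the conditional Borel–Cantelli lemma, the following holds almost surely: for each cell visited infinitely often, every piece containing it is drawn at infinitely many of these visits. If $z^*$ were not B-stationary, some piece containing $G$ would thus give infinitely many iterations with $z_k\in G$ and $|d_k|$ bounded away from zero. At each of them, either $\beta\|C\|t_k\ge1$, or $z_{k+1}$ lies on a member of $\mathcal H$ which misses $z_k$ and hence misses $z^*$. Neither can happen infinitely often, because $z_k\to z^*$. ∎

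## 6. Conclusions

For a quadratic bilevel programming problem with a bounded constraint set and a convex lower level, Euclidean steepest descent needs no safeguard against jamming. Its iterates always terminate or converge R-linearly. A limit that is not B-stationary is possible only when the linear term of the objective lies in a finite union of proper flats. The proofs use only that the feasible set is a finite union of polytopes. They therefore apply also to quadratic programs with linear complementarity constraints and a bounded feasible set.

The results do not replace a method such as that of [3] when an exceptional problem must be solved exactly. A local minimizer of a perturbed problem need not be close to one of the original problem, as Example 3.1 shows when $\delta$ is taken small and negative. The constant $N$ comes from a compactness argument, and we have no explicit estimate of it in terms of the size of the problem. Finally, Lemma 4.1 uses that the objective is quadratic, and the proof of Theorem 4.1 uses an inner product. Nonquadratic objectives, directions normalized by a box, and line searches that follow the lower level solution around a bend are not covered.

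## References

1 G. Savard, J. Gauvin. The Steepest Descent Direction for the Nonlinear Bilevel Programming Problem. *Operations Research Letters*, 1994, 15: 265–272

2 L. Vicente, G. Savard, J. Júdice. Descent Approaches for Quadratic Bilevel Programming. *Journal of Optimization Theory and Applications*, 1994, 81: 379–399

3 J. Han, G. Liu, S. Wang. A New Descent Algorithm for Solving Quadratic Bilevel Programming Problems. *Acta Mathematicae Applicatae Sinica (English Series)*, 2000, 16: 235–244

4 E. Levin, J. Kileel, N. Boumal. Finding Stationary Points on Bounded-rank Matrices: A Geometric Hurdle and a Smooth Remedy. *Mathematical Programming*, 2023, 199: 831–864

5 J.E. Spingarn, R.T. Rockafellar. The Generic Nature of Optimality Conditions in Nonlinear Programming. *Mathematics of Operations Research*, 1979, 4: 425–430

6 D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis. Generic Minimizing Behavior in Semialgebraic Optimization. *SIAM Journal on Optimization*, 2016, 26: 513–534

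7 P. Wolfe. On the Convergence of Gradient Methods under Constraint. *IBM Journal of Research and Development*, 1972, 16: 407–411

8 R. Schneider, A. Uschmajew. Convergence Results for Projected Line-search Methods on Varieties of Low-rank Matrices via Łojasiewicz Inequality. *SIAM Journal on Optimization*, 2015, 25: 622–646

9 G. Olikier, I. Waldspurger. Projected Gradient Descent Accumulates at Bouligand Stationary Points. arXiv:2403.02530

10 Z. Hu, X. Liu, S. Zeng, J. Zhang. Randomized Branch Methods with Inexact Subproblems for Bouligand Stationarity in Linear and Quadratic Programs with Complementarity Constraints. arXiv:2609.29888

11 Ya.G. Sinai. Billiard Trajectories in a Polyhedral Angle. *Russian Mathematical Surveys*, 1978, 33(1): 219–220

12 M.K. Camlibel, J.S. Pang, J. Shen. Conewise Linear Systems: Non-Zenoness and Observability. *SIAM Journal on Control and Optimization*, 2006, 45: 1769–1800

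13 K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the Gradient Conjecture of R. Thom. *Annals of Mathematics*, 2000, 152: 763–792

14 B.T. Polyak. Gradient Methods for the Minimisation of Functionals. *USSR Computational Mathematics and Mathematical Physics*, 1963, 3: 864–878
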